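# THE EXACT PRICE OF LATE EVIDENCE: A SHARP DELAY–RESOLUTION LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A filter that must accept observations about its past has to store more than its current belief. For positive, invertible $K$-state models, the number of bits needed at delay $D$ and accuracy $\epsilon$ is known up to constant factors. We find its exact asymptotics for every irreducible aperiodic transition matrix of rank at least two. Put $x=\log(1/\epsilon)$ and $n=\min\{D+1,x\}$. For bounded evidence, with a regular on-time support and a nondegenerate late support,

$$B^\star_\epsilon(D)\log 2=(K-1)x+\nu\sum_{d=1}^{D}(x-\gamma d)_+ +O\big(n\log(n+1)\big).$$

Here $\gamma$ is the slowest rate at which legal evidence lets the filter forget. The integer $\nu$ is determined by the zero pattern of the transition matrix and equals $K-1$ for positive matrices. An example shows that the order of the remainder cannot be reduced. For continuous late evidence we also prove two strong converses. Randomization does not lower the leading term, and on typical data the same leading term holds with a Lyapunov exponent in place of $\gamma$.

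## 1 INTRODUCTION

Filters forget at an exponential rate. An observation about the state $d$ steps ago can move the present belief only by an exponentially small amount. A filter that expects late observations should therefore keep recent timestamps precisely, older ones coarsely, and very old ones not at all.

The paper *Memory for Late Evidence* (Anonymous, 2027), cited below as [LE], formalized this problem. Its main theorem gives $B^\star_\epsilon(D)=\Theta((K-1)nx)$ for positive invertible transitions, with unmatched model-dependent constants. It leaves the minimax constant undetermined and lists average-case memory as open.

There are two obstacles to an exact answer. The forgetting rate depends on the evidence, including evidence that has not yet arrived. Also, a filter with $K>2$ states generally forgets different directions at different rates, so one might expect the answer to involve a whole spectrum. We show that only the slowest rate matters.

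> **Summary of results**
>
> **Problem.** Count the bits that keep the present belief within $\epsilon$ in total variation while late messages arrive in any subset and any order.
>
> **Memory law.** Age $d\ge1$ costs $\nu(x-\gamma d)_+$ nats, up to a total error $O(n\log(n+1))$. Neither positivity nor invertibility is needed (Theorem 2).
>
> **Interpretation.** Memory is asymptotically a parabola in $D$ until $D=x/\gamma$. From there on it stays at $\nu x^2/(2\gamma)$ nats.
>
> **Tightness.** The error order is attained (Proposition 2). For continuous late evidence, random coins do not help (Theorem 3), and typical data change only the exponent (Theorem 4).

The converse rests on one inequality: responses to a message at age $d$ determine the entire smoothed marginal at that age, to precision $\epsilon$ divided by the surviving dependence on the present. Smoothed marginals are well-conditioned coordinates on histories, so this inequality bounds the volume of a code cell directly.

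## 2 RELATED WORK

Table 1: **What is known about bit costs under exponential forgetting.**

| Work | Object | Criterion | Precision |
|---|---|---|---|
| Hutter et al. (2022) | decaying linear systems | static description | leading constant |
| Feng & Meng (2026) | positive HMMs, data in order | prediction | order |
| [LE] | positive invertible HMMs, late data | deterministic, worst case | order |
| This paper | primitive HMMs, late data | worst case, randomized, typical | leading constant; optimal worst-case remainder |

**Memory for correction.** The problem and its definitions come from [LE]. So do the response-packing principle, the use of invariance of domain, and the idea of storing a suffix on grids that coarsen with age. Our code refines that construction by using the true forgetting rate and discarding redundant coordinates. Our converse replaces its local triangular charts by a global estimate. Out-of-sequence tracking studies which real-valued statistics to retain (Bar-Shalom, 2002; Zhang et al., 2005). Zhang et al. (2026) bound correction memory for a different, set-valued model.

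**Metric entropy.** A sum $\sum_d(x-\gamma d)_+$ is the familiar entropy of exponentially decaying impulse responses (Zames, 1979; Hutter et al., 2022). There the decay rate is prescribed and the coefficients can be read off separately. Here both the rate and the readable coordinates have to be found.

**Matrix products.** The almost-sure forgetting rate of a filter is governed by a gap between Lyapunov exponents (Atar & Zeitouni, 1997). Our $\gamma$ is a worst-case version, in the spirit of the joint spectral radius (Rota & Strang, 1960). Joining two long products by a short connector is known as quasi-multiplicativity (Feng, 2009; Park, 2019). Atnip et al. (2023) join singular-value ratios using continuous noise. Our connector is a single diagonal matrix, and the factors may be singular. Mean coordinates and reparametrization of potentials are standard for graphical models (Wainwright & Jordan, 2008).

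## 3 CORRECTION STATES

Fix $K\ge2$, put $q=K-1$, and let $P$ be a known transition matrix. A *field* is a reduced log-likelihood $w\in\mathbb R^q$, read as a function on $\{1,\dots,K\}$ with $w(K)=0$. Write $\|w\|$ for its maximum norm, $e^w\in\mathbb R^K$ for its entrywise exponential, and $E(w)=\operatorname{diag}(e^w)$. Logarithms are natural, and we assume $x\ge1$.

We count time backward: $Z_d$ is the state at age $d$. Initial logits $\mu$ and fields $u=(u_0,\dots,u_D)$ give the posterior

$$\pi_u(z)\ \propto\ e^{\mu(z_D)}\prod_{d=1}^DP(z_d,z_{d-1})\prod_{d=0}^De^{u_d(z_d)} .$$

The required output $b(u)$ is the law of $Z_0$.

A *history* consists of $\mu$ and on-time fields $\theta\in\mathcal S^{D+1}$. A late message $(d,w)$, with $1\le d\le D$ and $w\in\mathcal V$, adds $w$ to $u_d$. A word of messages is legal if it uses each age at most once. Put

$$\mathcal V_0=\mathcal V\cup\{0\},\qquad \mathcal U=\mathcal S+\mathcal V_0 .$$

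After a legal word the fields are $\theta+v$ for a *late vector* $v\in\{0\}\times\mathcal V_0^D$.

**Definition 1 (Stored bits).** A $B$-bit code has at most $2^B$ states, an encoder of histories, an update for each message, and a decoder. It is $\epsilon$-accurate if, after every history and legal word, its output is within $\epsilon$ of $b(\theta+v)$ in total variation. The least such $B$ for deterministic codes is $B^\star_\epsilon(D)$.

**Definition 2 (Exact dimension).** The continuous exact dimension is the least $k$ for which an error-free code has states in $\mathbb R^k$ that are a continuous function of the posterior.

**Accounting.** As in [LE], the model, the message being processed and scratch space are free. In [LE] the encoder sees the posterior instead of the history. This gives the same $B^\star_\epsilon(D)$, because an encoder can select one history for each posterior.

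**Merged histories.** Two histories with the same initial state produce the same output after every word. For an $\epsilon$-accurate code they therefore satisfy

$$\mathrm{TV}\big(b(\theta+v),b(\theta'+v)\big)\le2\epsilon\quad\text{for every late vector }v. \tag{1}$$

This is the principle behind Proposition 1 of [LE].

## 4 HOW LITTLE MEMORY SUFFICES

Call $S\subset\mathbb R^q$ *determining* if no nonzero quadratic form on $\mathbb R^K$ vanishes at $e^w$ for all $w\in S$. Every set with interior is determining. So is a generic set of $K(K+1)/2$ points, and for $K=2$ so are any three distinct points. We assume throughout:

- **(A1)** $P$ is primitive (some power is positive) and has rank at least two.
- **(A2)** $\mathcal S$, $\mathcal V$ and the allowed initial logits lie in a cube $\mathbb H=[-H,H]^q$, and $\mathcal S$ has nonempty interior.
- **(A3)** $\mathcal V_0$ is determining.

**Role of the hypotheses.** The hypotheses of Theorem 3 of [LE] imply all three. Condition (A3) also admits finite late alphabets. The rank condition is necessary: if $P$ has rank one, late messages never change the present belief. Some bound on evidence is necessary by Theorem 1 of [LE].

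Constants $c,C>0$, and those implicit in $\asymp$ and $O(\cdot)$, may depend on the model but never on $D$ or $\epsilon$.

### 4.1 Two invariants of the model

Join two states when they have a common successor under $P$, and call the connected components *classes*. Define

$$\nu=K-\#\{\text{classes}\}.$$

If $P$ is positive then $\nu=q$. Always $\nu\ge1$, since otherwise $P$ would be a permutation matrix.

For a nonnegative matrix $M$, let $|M|$ be the sum of its entries and $W(M)$ the sum of the absolute values of its $2\times2$ minors. Put $\Delta(M)=W(M)/|M|^2$. Up to constants, this is the ratio of the second singular value to the first. For $d\ge1$ define

$$M_d(u)=P\,E(u_{d-1})\,P\cdots E(u_1)\,P,\qquad \Delta_d(u)=\Delta(M_d(u)),\qquad a_d=\sup_{u_1,\dots,u_{d-1}\in\mathcal U}\Delta_d(u).$$

**Proposition 1 (Worst-case forgetting exponent).** *There is $\gamma\in(0,\infty)$ such that $a_d\asymp e^{-\gamma d}$ for all $d\ge1$.*

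The proof is in Appendix A. In particular, products of length $d$ determine $\gamma$ to within $O(1/d)$.

For $\sigma>0$ put

$$\Phi_\sigma=qx+\nu\sum_{d=1}^D(x-\sigma d)_+ .$$

This expression has $O(n)$ nonzero terms, each with $d=O(x)$, and at least $cn$ of its terms are $x/2$ or more. Hence, for $\sigma,\sigma'$ in a compact subset of $(0,\infty)$,

$$\Phi_\sigma\asymp nx,\qquad|\Phi_\sigma-\Phi_{\sigma'}|\le C|\sigma-\sigma'|\,nx. \tag{2}$$

### 4.2 A code matched to the forgetting rate

**Theorem 1 (Rate-matched upper bound).** *Fix $\sigma>0$ and $\Gamma\ge1$. For all $D$ and $\epsilon$ there is a deterministic code with*

$$B\log2\le\Phi_\sigma+C_{\sigma,\Gamma}\,n\log(n+1)$$

*whose output is within $\epsilon$ of $b(u)$ whenever the current fields satisfy $\Delta_d(u)\le\Gamma e^{-\sigma d}$ for $1\le d\le D$.*

*Proof idea.* A field that is constant on classes can be moved to the next timestamp without changing the posterior. This leaves $\nu$ coordinates at each past age. Store them on a lattice of spacing about $\epsilon e^{\sigma d}/n^2$, and process each message by adding a lattice vector. Appendix B gives the proof.

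By Proposition 1, the choice $\sigma=\gamma$ with a suitable $\Gamma$ gives an $\epsilon$-accurate code.

## 5 WHY NO CODE DOES BETTER

### 5.1 The sharp law

Call a measurable set $S$ *thick* if there are $c,a>0$ such that

$$\operatorname{vol}\{w\in S:\|w-w_0\|\le r\}\ge cr^a\qquad(w_0\in S,\ 0<r\le1).$$

Bounded convex sets with interior are thick, as are finite unions of them.

**Theorem 2 (Sharp delay–resolution law).** *Assume (A1)–(A3).*

*(a) The continuous exact dimension is $q+\nu D$. For all sufficiently small $\epsilon$ and all $D\ge0$, $B^\star_\epsilon(D)\asymp nx$.*

*(b) If $\mathcal S$ lies in the closure of its interior, then $B^\star_\epsilon(D)\log2=(1+o(1))\Phi_\gamma$ as $\epsilon\to0$, uniformly in $D\ge0$.*

*(c) If $\mathcal S$ is thick, then for all $D\ge0$ and $x\ge1$,*

$$\big|B^\star_\epsilon(D)\log2-\Phi_\gamma\big|\le Cn\log(n+1).$$

Part (a) contains Theorem 3 of [LE] and removes its positivity and invertibility assumptions. Parts (b) and (c) are new even for two states.

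*Proof idea.* Cross-multiplying the responses of two histories to a message at age $d$ gives a quadratic form in the likelihood vector. By (1) and (A3), its coefficients are $O(\epsilon)$. This forces the smoothed marginals at age $d$ to agree within $O(\epsilon/\Delta_d)$ in every coordinate. The map from fields to marginals has Jacobian at least $c^n$. Finally, late messages can steer a set of histories of volume $e^{-O(n\log(n+1))}$ so that $\Delta_d\asymp e^{-\gamma d}$ at all relevant ages. Appendix C gives the proof.

**Corollary 1 (Phase curve).** *Under (b) or (c), if $\epsilon\to0$ and $D/x\to\tau\in[0,\infty]$, then*

$$\frac{B^\star_\epsilon(D)\log2}{x^2}\longrightarrow\begin{cases}\nu(\tau-\gamma\tau^2/2),&\tau\le1/\gamma,\\ \nu/(2\gamma),&\tau\ge1/\gamma.\end{cases}$$

*Proof.* Up to $o(1)$, $\Phi_\gamma/x^2$ is a Riemann sum for $\nu\int_0^\tau(1-\gamma t)_+\,dt$. □

### 5.2 Support: examples and the size of the remainder

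For the symmetric binary chain with correlation $\rho\in(0,1)$ and $0\in\mathcal U$, we have $\gamma=\log(1/\rho)$ (Appendix E). Saturated memory is then asymptotic to $x^2/(2\log(1/\rho))$ nats. The explicit general bound in Appendix G of [LE] has $\log\frac{1+\rho}{2\rho}$ in place of $\log(1/\rho)$, so it exceeds the optimum by a factor that tends to $2$ as $\rho\to1$.

Zeros in $P$ can lower the dimension. Let the state be the last two of a sequence of independent fair bits. Then $K=4$ and $\nu=2$, so the exact dimension is $3+2D$. This chain mixes perfectly in two steps. Its saturated memory is nevertheless of order $x^2$, because evidence on overlapping pairs creates dependence.

The next example shows that Theorem 2(c) has the right remainder.

**Proposition 2 (The remainder is attained).** *Let*

$$P=\frac18\begin{pmatrix}3&3&2\\3&3&2\\1&1&6\end{pmatrix},\qquad\mathcal S=[-1,1]^2,\qquad\mathcal V=[-2,2]^2,$$

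*with the stationary initial law. Then $\gamma=\log2$. For large $x$ and $2\le D\le x/(2\log2)$,*

$$B^\star_\epsilon(D)\log2\ge\Phi_\gamma+D\log D-CD .$$

### 5.3 Beyond deterministic codes and worst-case data

A *randomized code* may use coins that are independent of the data and shared free of charge by encoder, updates and decoder. Codes in this subsection are measurable.

**Theorem 3 (Randomization does not help).** *Suppose $\mathcal S$ and $\mathcal V$ are thick and $0\in\mathcal V$. Suppose a randomized $B$-bit code has, for each fixed history and legal word, probability at least $\beta>0$ of ending within $\epsilon$ of the correct belief. Then*

$$B\log2\ge\Phi_\gamma-Cn\log\frac{n+1}{\beta},$$

*where $C$ does not depend on $\beta$.*

Thus even success probability $\epsilon^{o(1)}$ requires the full leading term.

For typical data, let the hidden chain be stationary. Given its path, let all $\theta_d\in\mathcal S$ and $v_d\in\mathcal V$ be independent, with bounded Lebesgue densities that depend only on $Z_d$ and on the sensor. For a zero–one mask $m$, write $mv=(m_dv_d)_d$. Define

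$$\lambda^{\rm fin}=-\lim_{d\to\infty}\frac1d\log\Delta_d(\theta+v),\qquad\lambda^{\rm all}=-\lim_{d\to\infty}\frac1d\log\max_m\Delta_d(\theta+mv).$$

The first is the usual Lyapunov gap of the filter that sees both sensors. We consider two success criteria:

- **fin:** the output is within $\epsilon$ once all $D$ messages have arrived in a fixed order;
- **all:** the output is within $\epsilon$ after every prefix of every ordering of those messages.

Let $B^{\rm fin}_{\epsilon,\beta}(D)$ and $B^{\rm all}_{\epsilon,\beta}(D)$ be the least memories that achieve success probability at least $\beta$ over data and coins.

**Theorem 4 (Average-case law).** *Both limits exist almost surely and are constants, with $\gamma\le\lambda^{\rm all}\le\lambda^{\rm fin}<\infty$. For each fixed $\beta\in(0,1)$ and $\bullet\in\{{\rm fin},{\rm all}\}$,*

$$B^\bullet_{\epsilon,\beta}(D)\log2=(1+o(1))\,\Phi_{\lambda^\bullet}$$

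*as $\epsilon\to0$, uniformly in $D$. Deterministic codes attain this rate.*

*Proof idea for Theorems 3 and 4.* Draw two histories from the same code cell. If they respond alike to one random word, polynomial anti-concentration makes it likely that they respond alike to every single-age modification of that word. The volume bound then applies. Appendix D gives the proofs.

**Conclusion and scope.** To leading order, correction memory depends on the model only through $K$, $\nu$ and one forgetting exponent. The sharp constant uses regularity of $\mathcal S$, and for irregular supports we prove only part (a) of Theorem 2. Our constants are not uniform in $K$. Late alphabets that violate (A3) are not covered, although Proposition 2 of [LE] gives the order for some of them.

## REFERENCES

Anonymous. Memory for late evidence: A delay–resolution phase law. Submission to ICLR, 2027. Cited as [LE].

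R. Atar and O. Zeitouni. Lyapunov exponents for finite state nonlinear filtering. *SIAM J. Control Optim.*, 35, 1997.

J. Atnip, G. Froyland, C. González-Tokman, and A. Quas. Universal gap growth for Lyapunov exponents of perturbed matrix products. arXiv:2312.03181, 2023.

Y. Bar-Shalom. Update with out-of-sequence measurements in tracking: Exact solution. *IEEE Trans. Aerosp. Electron. Syst.*, 38, 2002.

A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 8, 2001.

D.-J. Feng. Lyapunov exponents for products of matrices and multifractal analysis. Part II: General matrices. *Israel J. Math.*, 170, 2009.

P. Feng and C. Meng. Recursive memory for prediction and generation. arXiv:2611.13760, 2026.

C. Hutter, T. Allard, and H. Bölcskei. Metric entropy of causal, discrete-time LTI systems. arXiv:2211.15466, 2022.

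J. F. C. Kingman. Subadditive ergodic theory. *Ann. Probab.*, 1, 1973.

K. Park. Quasi-multiplicativity of typical cocycles. arXiv:1903.03928, 2019.

G.-C. Rota and W. G. Strang. A note on the joint spectral radius. *Indag. Math.*, 22, 1960.

M. J. Wainwright and M. I. Jordan. Graphical models, exponential families, and variational inference. *Found. Trends Mach. Learn.*, 1, 2008.

A. C.-C. Yao. Probabilistic computations: Toward a unified measure of complexity. In *FOCS*, 1977.

G. Zames. On the metric complexity of causal linear systems: $\epsilon$-entropy and $\epsilon$-dimension for continuous time. *IEEE Trans. Automat. Control*, 24, 1979.

K. Zhang, X. R. Li, and Y. Zhu. Optimal update with out-of-sequence measurements. *IEEE Trans. Signal Process.*, 53, 2005.

X. Zhang, Y. Tian, H. Wang, and Y. Song. Minimal memory for correctable visual continuation. arXiv:2611.25675, 2026.

## APPENDIX OVERVIEW

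Appendix A treats matrix products, B constructs the code, and C proves Theorem 2. Appendix D handles random inputs, and E verifies the examples. A field is *bounded* if its norm is at most $3H$. This allows $\mu$ to be absorbed into $u_D$, which affects no $\Delta_d$ with $d\le D$.

## A TRANSFER PRODUCTS AND THE FORGETTING EXPONENT

A *transfer product* of length $d$ is a matrix $M_d(u)$ with bounded fields. Under $\pi_u$, let $Q_d(s,\cdot)$ be the law of $Z_0$ given $Z_d=s$. It depends only on $u_0,\dots,u_{d-1}$. Put

$$\delta_d=\max_{s,t}\mathrm{TV}\big(Q_d(s,\cdot),Q_d(t,\cdot)\big),\qquad\text{so that }\delta_0=1.$$

For probability vectors $p,p'$,

$$\mathrm{TV}(p,p')\le\sum_{i<j}|p_ip'_j-p_jp'_i|\le2\,\mathrm{TV}(p,p'). \tag{3}$$

The first inequality follows from $p_i-p'_i=\sum_j(p_ip'_j-p_jp'_i)$. The second follows on replacing $p$ by $p-p'$, which leaves each minor unchanged.

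Let $[f]$ denote the largest absolute coefficient of a quadratic form $f$. If $S$ is bounded and determining, equivalence of norms gives

$$\sup_{w\in S}|f(e^w)|\ge c_S[f]. \tag{4}$$

**Lemma 1 (Balance).** *The following hold uniformly over bounded fields.*

*(a) Every row sum and column sum of a transfer product $M$ is at least $c|M|$.*

*(b) Under $\pi_u$, $\Pr(Z_d=s)\ge c$. Also $\Pr(Z_d=s,Z_{d-1}=y)\ge c$ whenever $P(s,y)>0$.*

*(c) For $d\ge1$, $\delta_d\asymp\Delta_d(u)$ and $\delta_d\le Ce^{-cd}$.*

*Proof.* Fix $k$ with $P^k>0$. A product of length $d\le2k$ is entrywise comparable to $P^d$, which has no zero row or column. A longer product has the form $ANA'$, where $N\ge0$ and the entries of $A,A'$ lie in $[c,C]$. All its entries are therefore comparable. This proves (a).

The law of $(Z_d,Z_{d-j})$ is proportional to $\alpha(s)M(s,y)\alpha'(y)$, with $M$ a transfer product of length $j$. Up to bounded factors, $\alpha$ and $\alpha'$ are constant or are column and row sums of transfer products. By (a), each has mutually comparable entries. Taking $j=1$ proves (b), the case $D=0$ being immediate. Taking $j=k$ shows that all $k$-step kernels of the posterior chain have entries at least $c$. Hence $\delta_d\le(1-c)^{\lfloor d/k\rfloor}$.

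Finally, $Q_d$ arises from $M_d/|M_d|$ by scaling rows and columns by factors in $[c,C]$. So $W(Q_d)\asymp\Delta_d$, and (3) gives $W(Q_d)\asymp\delta_d$. □

The next lemma is a metric version of the folklore fact that a graph or its complement is connected.

**Lemma 2 (Two pseudometrics).** *For pseudometrics $\varrho,\varrho'$ on a finite set,*

$$\max_{s,t}\varrho(s,t)\varrho'(s,t)\ge\tfrac15\,(\max\varrho)(\max\varrho').$$

*Proof.* We may assume both diameters equal $1$. Suppose every product is below $1/5$. Choose $s,t$ with $\varrho(s,t)=1$, so that $\varrho'(s,t)<1/5$. Every point has $\varrho$-distance at least $1/2$ from one of $s,t$, and hence $\varrho'$-distance below $2/5$ from that one. The $\varrho'$-diameter is then below $1$, a contradiction. □

**Lemma 3 (Gluing through one field).** *Let $A,A'$ be transfer products. For bounded $w$ put $J(w)=\Delta(AE(w)A')$.*

*(a) Both $J$ and its Lipschitz constant are at most $C_0\Delta(A)\Delta(A')$, for a model constant $C_0\ge1$.*

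*(b) There is a quadratic form $f$ with $[f]\ge c\Delta(A)\Delta(A')$ and $J(w)\ge|f(e^w)|$ for all bounded $w$.*

*Proof.* By Lemma 1(a), the ratio $|AE(w)A'|/(|A||A'|)$ lies in $[c,C]$ and is $C$-Lipschitz in $w$. By Cauchy–Binet, the minor of $AE(w)A'$ on a pair of rows $R$ and a pair of columns $R'$ is

$$\sum_{s<t}e^{w(s)}e^{w(t)}\det A_{R,\{s,t\}}\det A'_{\{s,t\},R'}. \tag{5}$$

Thus $W(AE(w)A')$ and its Lipschitz constant are at most $CW(A)W(A')$, which proves (a).

Let $\varrho(s,t)$ be the total variation distance between the normalized columns $s,t$ of $A$. Define $\varrho'$ likewise from the rows of $A'$. By (3) and Lemma 1(a),

$$\max_R|\det A_{R,\{s,t\}}|\asymp|A|^2\varrho(s,t),\qquad\max\varrho\asymp\Delta(A),$$

and similarly for $A'$. Choose $s,t$ by Lemma 2, then choose $R,R'$ to maximize the two minors. The form (5) now has a coefficient of size at least $c|A|^2|A'|^2\Delta(A)\Delta(A')$. Dividing it by $C|A|^2|A'|^2$ gives $f$. □

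**Proof of Proposition 1.** A product of length $d+d'$ consists of products of lengths $d$ and $d'$ joined through one field. The set $\mathcal U\supset\mathcal S$ has interior, so Lemma 3 and (4) give

$$c\,a_da_{d'}\le a_{d+d'}\le C_0\,a_da_{d'}.$$

Also $a_1=\Delta(P)>0$, because $P$ has rank at least two. Apply Fekete's lemma to the supermultiplicative sequence $ca_d$ and the submultiplicative sequence $C_0a_d$. It gives a finite $\gamma$ with

$$c\,a_d\le e^{-\gamma d}\le C_0\,a_d. \tag{6}$$

Lemma 1(c) gives $\gamma>0$. □

**Lemma 4 (Slowly forgetting histories).** *For $0\le L\le D$ there are $\theta^*\in\mathcal S^{D+1}$ and a late vector $v^*$ with the following property. Put $r_L=c_1/(L+1)$, for a small model constant $c_1$. If $u_j\in\mathcal U$ and $\|u_j-\theta_j^*-v_j^*\|\le r_L$ for $1\le j<L$, then*

$$\Delta_d(u)\ge ce^{-\gamma d}\qquad(1\le d\le L).$$

*Proof.* The case $L\le1$ is immediate. Otherwise choose $u^*=\theta^*+v^*$ with $\Delta_L(u^*)\ge a_L/2$. Pass from $u^*$ to $u$ one field at a time, so that all fields stay in $\mathcal U$. By Lemma 3(a), the change at age $j$ moves $\Delta_L$ by at most $C_0r_La_ja_{L-j}\le Cr_La_L$. For small $c_1$ we obtain $\Delta_L(u)\ge a_L/4$. For $d<L$, Lemma 3(a) then gives $a_L/4\le C_0a_{L-d}\Delta_d(u)$. Now use (6). □

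## B A LATTICE CODE IN NORMAL FORM

**Removing redundant coordinates.** Choose one representative per class, with state $K$ among them. Let $\operatorname{rep}(s)$ represent the class of $s$. All predecessors of a state $y$ lie in one class, whose representative we call $\operatorname{pre}(y)$. Thus $P(s,y)>0$ implies $\operatorname{rep}(s)=\operatorname{pre}(y)$. Put $I_0=\{1,\dots,q\}$. For $d\ge1$, let $I_d$ be the set of $\nu$ non-representatives.

For fields $u_0,\dots,u_L$ define

$$y_L=u_L,\qquad y_{d-1}=u_{d-1}+y_d\circ\operatorname{pre},$$

$$(Nu)_d=y_d-y_d\circ\operatorname{rep}\quad(d\ge1),\qquad(Nu)_0=y_0-y_0(K).$$

The map $N$ is linear, $(Nu)_d$ is supported on $I_d$, and $\|(Nu)_d\|\le2\sum_j\|u_j\|$. Along any path allowed by $P$ the sum telescopes:

$$\sum_d(Nu)_d(z_d)=\sum_du_d(z_d)-y_0(K).$$

So $Nu$ and $u$ define the same path law.

**Proof of Theorem 1.** By Lemma 1(c), the hypothesis gives $\delta_d\le\Gamma'e^{-\sigma d}$ for $0\le d\le D$, with $\Gamma'=C\Gamma\ge1$. Set

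$$L=\min\Big\{D,\Big\lceil\frac{\log(2\Gamma'/\epsilon)}{\sigma}\Big\rceil\Big\},\qquad h_d=\frac{\epsilon e^{\sigma d}}{\Gamma'(L+1)^2}.$$

If $L=D$, absorb $\mu$ into $\theta_D$. The state is a point of the lattice $\prod_{d\le L}h_d\mathbb Z^{I_d}$.

- The encoder rounds $N(\theta_0,\dots,\theta_L)$ coordinatewise to the nearest lattice point.
- For a message $(j,w)$ with $j\le L$, apply $N$ to the vector with $w$ at age $j$ and zero elsewhere. Round the result and add it to the state. Ignore older messages.
- The decoder returns the law of $Z_0$ for the chain on ages $0,\dots,L$ with the stored fields and no further initial factor.

*Accuracy.* At most $L+1$ roundings occur. The decoded path law therefore has fields $u_d+\zeta_d$, where $\|\zeta_d\|\le(L+1)h_d/2$.

If $L<D$, dropping the older ages leaves $Q_L$ unchanged, so it costs at most $\delta_L\le\epsilon/2$. Next insert $\zeta_L,\zeta_{L-1},\dots,\zeta_0$ in this order. Inserting $\zeta_d$ moves the law of $Z_d$ by at most $\|\zeta_d\|$ in total variation, as one sees by differentiating the tilt $e^{t\zeta_d}$ in $t$. The newer fields are still the true ones at that moment, so the output moves by at most $\|\zeta_d\|\delta_d$. These costs sum to at most $\epsilon/2$.

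*Size.* Rounding to the nearest lattice point at most doubles an absolute value. Hence every stored coordinate stays in $[-8(L+1)H,\,8(L+1)H]$. The logarithm of its number of values is at most

$$\log\big(1+16(L+1)H/h_d\big)\le(x-\sigma d)_++C\log(L+2).$$

Sum over coordinates and use $L+1\le Cn$. □

## C FROM RESPONSES TO MARGINALS TO VOLUME

Fix one allowed initial logit vector throughout.

**Lemma 5 (Responses determine marginals).** *Let $\theta,\theta'\in\mathbb H^{D+1}$, let $v$ be a late vector, and let $1\le d\le D$. Suppose $\mathrm{TV}(b(\theta+w),b(\theta'+w))\le\eta$ for every late vector $w$ that agrees with $v$ outside age $d$. Then the laws $p,p'$ of $Z_d$ under $\pi_{\theta+v}$ and $\pi_{\theta'+v}$ satisfy*

$$\Delta_d(\theta+v)\,\max_s|p_s-p'_s|\le C\eta .$$

*Proof.* Let $Q_s,Q'_s$ be the rows of $Q_d$ for the two posteriors. With $g=e^{w_d-v_d}$, Bayes' rule gives

$$b(\theta+w)-b(\theta'+w)=\frac{\sum_{s,t}g_sg_t\,p_sp'_t\,(Q_s-Q'_t)}{\langle p,g\rangle\langle p',g\rangle}. \tag{7}$$

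This identity holds for all $w_d\in\mathbb H$, and its denominator lies in $[c,C]$. Each coordinate of the numerator is a quadratic form in $e^{w_d}$ that is $O(\eta)$ on $\mathcal V_0$. By (4), all its coefficients are $O(\eta)$. The same holds for its coefficients as a form in $g$, since $v_d$ is bounded.

The coefficient of $g_s^2$ and Lemma 1(b) give $Q_s-Q'_s=O(\eta)$. For $s\ne t$, the coefficient of $g_sg_t$ is

$$p_sp'_t(Q_s-Q'_t)+p_tp'_s(Q_t-Q'_s)=(p_sp'_t-p_tp'_s)(Q_s-Q_t)+O(\eta).$$

With $\phi_s=p'_s/p_s$, it follows that

$$|\phi_s-\phi_t|\;\mathrm{TV}(Q_s,Q_t)\le C\eta\qquad\text{for all }s,t.$$

Lemma 2 yields $(\max\phi-\min\phi)\,\delta_d\le C\eta$. Since $\min\phi\le1\le\max\phi$, we have $|p_s-p'_s|\le\max\phi-\min\phi$. Lemma 1(c) completes the proof. □

**Lemma 6 (Marginals are good coordinates).** *Fix $L\le D$ and a late vector $v$. Let the $q+\nu L$ coordinates $\theta_d(s)$ with $d\le L$ and $s\in I_d$ range over $[-H,H]$, and freeze the other coordinates of $\theta\in\mathbb H^{D+1}$. Then*

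$$\Psi(\theta)=\big(\pi_{\theta+v}(Z_d=s)\big)_{d\le L,\ s\in I_d}$$

*is injective, and $\det D\Psi\ge c^{L+1}$.*

*Proof.* The map $\Psi$ is the gradient of the log partition function. Its derivative is the covariance matrix of $(\xi_0,\dots,\xi_L)$, where $\xi_d=(\mathbf 1\{Z_d=s\})_{s\in I_d}$. The determinant is $\prod_d\det\Sigma_d$, where $\Sigma_d$ is the residual covariance of $\xi_d$ after affine regression on $\xi_0,\dots,\xi_{d-1}$.

Let $f$ be supported on $I_d$, with $d\ge1$. Conditional expectation is the best predictor, and the posterior is Markov. Therefore

$$f^\top\Sigma_df\ge\mathbb E\operatorname{Var}\big(f(Z_d)\mid Z_{d-1}\big).$$

If $s,t$ share a successor, Lemma 1(b) bounds the right side below by $c(f(s)-f(t))^2$. Each state is linked to its representative by fewer than $K$ such pairs, and $f$ vanishes on representatives. Hence $\Sigma_d\succeq cI$. The same bound holds for $d=0$, by Lemma 1(b) and $f(K)=0$.

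This proves the determinant bound. It also shows that the log partition function is strictly convex on the cube, so its gradient is injective. □

Now fix $L\le D$ and the on-time fields at ages above $L$. For $\theta\in\mathbb H^{L+1}$, let $\mathcal N(\theta,v,\eta)$ be the closed set of $\theta'\in\mathbb H^{L+1}$ such that

$$\mathrm{TV}\big(b(\theta+w),b(\theta'+w)\big)\le\eta$$

for $w=v$ and for every late vector $w$ that differs from $v$ at a single age in $\{1,\dots,L\}$.

**Lemma 7 (Volume of a response cell).**

$$\operatorname{vol}\mathcal N(\theta,v,\eta)\le C^{L+1}\,\eta^{\,q+\nu L}\prod_{d=1}^L\Delta_d(\theta+v)^{-\nu}.$$

*Proof.* Freeze the coordinates of $\theta'$ outside the sets $I_d$. The map $\Psi$ sends the resulting slice of $\mathcal N$ into a box. Its $q$ sides at age $0$ have length $2\eta$. By Lemma 5, its $\nu$ sides at age $d$ have length $C\eta/\Delta_d(\theta+v)$. Lemma 6 and change of variables bound the volume of the slice. The frozen coordinates range over a set of volume at most $C^L$, so Fubini's theorem finishes the proof. □

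**Proof of Theorem 2.** All upper bounds on bits follow from Theorem 1, Proposition 1 and (2).

*Lower bound in (c).* Take $L=\min\{D,\lfloor x/\gamma\rfloor\}$, and take $\theta^*,v^*$ from Lemma 4. Fix the older on-time fields and put

$$\mathcal H=\prod_{d=0}^L\{\theta_d\in\mathcal S:\|\theta_d-\theta^*_d\|\le r_L\}.$$

Thickness gives $\log\operatorname{vol}\mathcal H\ge-C(L+1)\log(L+2)$.

Choose one $\theta\in\mathcal H$ from each encoder cell that meets $\mathcal H$. By (1), the corresponding sets $\mathcal N(\theta,v^*,2\epsilon)$ cover $\mathcal H$. By Lemmas 4 and 7, each has volume at most

$$C^{L+1}\epsilon^q\prod_{d=1}^L(\epsilon e^{\gamma d})^\nu=C^{L+1}e^{-\Phi_\gamma}.$$

There are at most $2^B$ of them, and $L+1\le Cn$. Hence $B\log2\ge\Phi_\gamma-Cn\log(n+1)$.

*Lower bound in (a).* Restrict the histories to an open cube inside $\mathcal S$, and apply (c) to this smaller model. Then use (2) and $\log(n+1)\le\log(x+1)=o(x)$.

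*Lower bound in (b).* Exhaust the interior of $\mathcal S$ by increasing finite unions $\mathcal S_j$ of open cubes. Each is thick. Let $a_d^{(j)}$ and $\gamma_j\ge\gamma$ be the associated quantities.

The constant $c$ in (6) can be chosen independently of $j$, by applying (4) on $\mathcal S_1$. Thus $e^{-\gamma_jd}\ge c\,a_d^{(j)}$. For fixed $d$, continuity and the density of $\bigcup_j\mathcal S_j$ in $\mathcal S$ give $a_d^{(j)}\to a_d$. So $\limsup_j\gamma_j\le\gamma+C/d$ for every $d$, and $\gamma_j\to\gamma$. Apply (c) to $\mathcal S_j$, let $\epsilon\to0$, and then let $j\to\infty$ using (2).

*Exact dimension.* With $L=D$ and $\mu$ absorbed, $Nu\in\mathbb R^{q+\nu D}$ is an exact state with additive updates. The covariance in Lemma 6 is nonsingular. Hence the linear map from normal forms to functions on allowed paths, modulo constants, is injective. It follows that $Nu$ is an affine function of the log-probabilities of allowed paths, and so is continuous in the posterior.

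Conversely, apply Lemma 4 with $L=D$ to an open cube inside $\mathcal S$. This gives a nonempty open set of histories on which every $\Delta_d(\theta+v^*)$ is positive. Take a nonempty slice in which only the coordinates in the sets $I_d$ vary. By Lemma 5 with $\eta=0$ and Lemma 6, an exact encoder is injective on this open subset of $\mathbb R^{q+\nu D}$. Invariance of domain gives the lower bound. □

## D STRONG CONVERSES FOR RANDOM INPUTS

We use a special case of the inequality of Carbery and Wright (2001). For a nonzero polynomial $f$ of degree at most two on a convex body in $\mathbb R^q$, the set $\{|f|\le t\sup|f|\}$ has relative volume at most $C_q\sqrt t$. The entrywise exponential is bi-Lipschitz on $\mathbb H$. So if $w$ has density at most $\kappa$ on $\mathbb H$ and $f$ is a nonzero quadratic form, then

$$\Pr\big(|f(e^w)|\le t[f]\big)\le C\kappa\sqrt t\qquad(t>0). \tag{8}$$

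Let $\mathcal M$ be either the single all-ones mask or the set of all masks.

**Lemma 8 (Resampling within a cell).** *Fix $L\le D$, all data at ages above $L$, a real number $G$, and a deterministic $B$-bit code. Let $\theta_0,\dots,\theta_L\in\mathcal S$ and $v_1,\dots,v_L\in\mathcal V$ be independent, with densities at most $\kappa\ge1$. Call $(\theta,v)$ good if both of the following hold:*

*(i) for every $m\in\mathcal M$, the output is within $\epsilon$ of $b(\theta+mv)$ after the selected messages arrive in a fixed order;*

*(ii) some $m\in\mathcal M$ has $\prod_{d=1}^L\Delta_d(\theta+mv)\ge e^{-G}$.*

*If $(\theta,v)$ is good with probability at least $\beta$, then*

$$B\log2\ge(q+\nu L)x-\nu G-C(L+1)\log\frac{(L+2)\kappa}{\beta}.$$

*Proof.* Given $\theta$, draw $\theta'$ from the law of $\theta$ conditioned on its encoder cell, independently of $v$. Given the cell and $v$, the two histories are independent and identically distributed. By Jensen's inequality, both $(\theta,v)$ and $(\theta',v)$ are good with probability at least $\beta^2$. On that event,

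$$R:=\max_{m\in\mathcal M}\mathrm{TV}\big(b(\theta+mv),b(\theta'+mv)\big)\le2\epsilon .$$

For $1\le d\le L$, let $R_d$ be the maximum of $R$ as $v_d$ ranges over $\mathbb H$. We claim that

$$\Pr(R_d>tR)\le C\kappa t^{-1/2}\qquad(t\ge1).$$

Condition on all variables except $v_d$. We may assume $R_d>0$. Choose a mask attaining $R_d$. If it omits age $d$, then $R=R_d$. Otherwise (7), with base value zero at age $d$, gives a quadratic form $f$ that does not depend on $v_d$ and satisfies $[f]\ge cR_d$ and $R\ge c|f(e^{v_d})|$. Now (8) proves the claim.

Take $t=(2C(L+1)\kappa/\beta^2)^2$, with $C\ge1$. With probability at least $\beta^2/2$, both pairs are good and every $R_d$ is at most $2t\epsilon$. The family $\mathcal M$ is closed under switching an entry to one, and $\mathcal V_0\subset\mathbb H$. On this event, therefore,

$$\theta'\in\mathcal N(\theta,mv,2t\epsilon)\qquad\text{for every }m\in\mathcal M.$$

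Use the first mask satisfying (ii), which depends only on $(\theta,v)$. Given $(\theta,v)$, the density of $\theta'$ is at most $\kappa^{L+1}/\Pr(\text{cell of }\theta)$. Moreover $\mathbb E[1/\Pr(\text{cell of }\theta)]\le2^B$. Lemma 7 now gives

$$\beta^2/2\le2^B(C\kappa)^{L+1}(2t\epsilon)^{q+\nu L}e^{\nu G}.$$

Take logarithms. □

**Proof of Theorem 3.** Take $L=\min\{D,\lfloor x/\gamma\rfloor\}$, and take $\theta^*,v^*$ from Lemma 4. Here $\mathcal V_0=\mathcal V$. Up to age $L$, draw $\theta_d$ and $v_d$ independently and uniformly from the parts of $\mathcal S$ and $\mathcal V$ within $r_L/2$ of $\theta_d^*$ and $v_d^*$. Fix the older data arbitrarily.

By thickness we may take $\kappa\le C(L+1)^C$. By Lemma 4, condition (ii) always holds for the all-ones mask with $G=\gamma L(L+1)/2+CL$. By averaging, as in Yao (1977), some fixed value of the coins satisfies (i) with probability at least $\beta$. Apply Lemma 8, noting that

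$$(q+\nu L)x-\nu\gamma L(L+1)/2=\Phi_\gamma .\qquad\square$$

**Proof of Theorem 4.** Let $\mathcal M$ be the mask family for the chosen criterion. Extend the data to all ages. The sequence $(Z_d,\theta_d,v_d)_{d\ge1}$ is stationary and ergodic, being a primitive stationary chain with conditionally independent marks.

*The exponent.* Put $Y_{j,j}=0$. For $j<k$, with $u=\theta+mv$, put

$$Y_{j,k}=\log\Big(C_0\max_{m\in\mathcal M}\Delta\big(PE(u_{k-1})P\cdots E(u_{j+1})P\big)\Big).$$

These variables are bounded above, and Lemma 3(a) gives $Y_{i,k}\le Y_{i,j}+Y_{j,k}$.

For the all-ones mask, apply Lemma 3(b) to $M_{d+1}=PE(\theta_d+v_d)M_d$. Condition on the hidden path and on all fields except $\theta_d$. Then (8) gives $\Pr(\Delta_{d+1}\le t\Delta_d)\le C\sqrt t$ whenever $\Delta_d>0$. By induction, $\Delta_d>0$ almost surely and $\mathbb EY_{0,d}\ge-Cd$.

Kingman's theorem (1973) states that an integrable stationary subadditive array over an ergodic shift, with $\mathbb EY_{0,d}\ge-Cd$, has $Y_{0,d}/d$ converging almost surely and in $L^1$ to a finite constant. Call it $-\lambda$. The inequalities $\gamma\le\lambda^{\rm all}\le\lambda^{\rm fin}$ follow from the definitions.

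*Upper bound.* Fix $0<\sigma<\lambda$. Almost surely,

$$\sup_d\,e^{\sigma d}\max_{m\in\mathcal M}\Delta_d(\theta+mv)<\infty .$$

Choose $\Gamma$, independent of $D$ and $\epsilon$, that bounds this supremum with probability at least $\beta$. Apply Theorem 1, let $\epsilon\to0$, and then let $\sigma\uparrow\lambda$ using (2).

*Lower bound.* Take $L=\min\{D,\lfloor x/\lambda\rfloor\}$. If $L\ge1$, choose $m\in\mathcal M$ maximizing $\Delta_L(\theta+mv)$. Lemma 3(a) gives

$$\log\Delta_d(\theta+mv)\ge Y_{0,L}-Y_{d,L}-\log C_0\qquad(1\le d\le L).$$

By $L^1$ convergence, $\omega:=\max_{k\le x/\lambda}\mathbb E|Y_{0,k}+\lambda k|$ is $o(x)$. By stationarity,

$$\mathbb E\sum_{d=1}^L\big(-\log\Delta_d(\theta+mv)-\lambda d\big)_+\le L(2\omega+C).$$

Markov's inequality shows that (ii) holds with probability at least $1-\beta/2$ for

$$G=\frac{\lambda L(L+1)}2+\frac{2L(2\omega+C)}\beta=\frac{\lambda L(L+1)}2+o(nx).$$

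For $L=0$, condition (ii) is trivial with $G=0$.

A code with success probability $\beta$ thus makes $(\theta,v)$ good with probability at least $\beta/2$. Fix values of the coins, the hidden path and the older data for which the conditional probability is at least $\beta/2$. The remaining fields are independent with uniformly bounded densities. Lemma 8 gives $B\log2\ge\Phi_\lambda-o(nx)$ uniformly in $D$, and (2) completes the proof. □

## E THE BINARY AND SPLIT-STATE EXAMPLES

**The binary exponent.** Prediction acts on log odds by $\varphi(\ell)=2\operatorname{artanh}(\rho\tanh(\ell/2))$. This map is bounded, and direct differentiation gives

$$\rho(1-\ell^2/4)\le\varphi'(\ell)\le\rho,\qquad\varphi'(\ell)>0 .$$

Hence $\delta_d\le C\rho^d$ for all fields. Zero fields give $M_d=P^d$ and $\Delta_d\asymp\rho^d$. So $\gamma=\log(1/\rho)$.

**Proof of Proposition 2.** This model is the binary chain with $\rho=1/2$, with one state split into two equally likely copies, $1$ and $2$. A field $w$ acts on the binary chain by the log odds

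$$\chi(w)=\log\frac{e^{w(1)}+e^{w(2)}}2 .$$

The binary calculation gives $\gamma=\log2$. Also $q=\nu=2$.

Fix a history $\theta$, and let $\theta'=\theta+\zeta$ lie in the same encoder cell. Use the late vector $v=(0,-\theta_1,\dots,-\theta_D)$, for which $\Delta_d(\theta+v)\asymp2^{-d}$. Let $p_d,p'_d$ be the marginals under $\pi_{\theta+v}$ and $\pi_{\theta'+v}$. By (1) and Lemma 5,

$$\|p_d-p'_d\|\le C\epsilon2^d\le Ce^{-x/2}\qquad(0\le d\le D). \tag{9}$$

*The cell has small diameter.* Since $P>0$, each value of $Z_d$ has probability at least $c$ given all other coordinates. Thus $\operatorname{Var}\sum_d\zeta_d(Z_d)\ge c\max_d\|\zeta_d\|^2$. Integrating along the segment from $\theta$ to $\theta'$ gives

$$c\max_d\|\zeta_d\|^2\le\langle\zeta,\Psi(\theta')-\Psi(\theta)\rangle\le C(D+1)e^{-x/2}\max_d\|\zeta_d\|.$$

For large $x$ we conclude that $\max_d\|\zeta_d\|\le1/D$.

*Errors at different ages can be aligned.* Put $w^+=(\log\frac32,\log\frac12)$ and $w^-=(\log\frac12,\log\frac32)$. Adding either one to each $v_d$, $d\ge1$, gives a legal late vector. Since $\chi(w^\pm)=0$, the history $\theta$ has the same response to all these vectors.

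For $\theta'$, the binary fields are $\chi_d^\pm=\chi(w^\pm+\zeta_d)$. They satisfy

$$|\chi_d^\pm|\le1/D,\qquad e^{\chi_d^+}-e^{\chi_d^-}=\tfrac12\big(e^{\zeta_d(1)}-e^{\zeta_d(2)}\big).$$

When all past binary fields lie in $[-1/D,1/D]$, all past filtering log odds lie in $[-2/D,2/D]$. The derivative of the terminal log odds with respect to the field at age $d$ is then at least $2^{-d}(1-D^{-2})^D\ge2^{-d-1}$.

Compare the word that selects the larger of $\chi_d^\pm$ at every age with the word that selects the smaller. By (1), the two responses of $\theta'$ differ by at most $4\epsilon$. The terminal log odds are bounded, so

$$\sum_{d=1}^D2^{-d}|\zeta_d(1)-\zeta_d(2)|\le C\epsilon .$$

For $d\ge1$ we have $p'_d(1)/p'_d(2)=e^{\zeta_d(1)-\zeta_d(2)}$. Therefore

$$\sum_{d=1}^D2^{-d}|p'_d(1)-p'_d(2)|\le C\epsilon. \tag{10}$$

*Volume.* At each past age use the coordinates $p'_d(1)+p'_d(2)$ and $p'_d(1)-p'_d(2)$. The sums and the age-zero marginal lie in the box given by (9). The differences lie in the cross-polytope (10), whose volume is $1/D!$ times that of its bounding box. By Lemma 6, the cell is contained in a set of volume at most $C^{D+1}e^{-\Phi_\gamma}/D!$. The cells cover $[-1,1]^{2(D+1)}$, so

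$$B\log2\ge\Phi_\gamma+\log D!-CD\ge\Phi_\gamma+D\log D-(C+1)D .\qquad\square$$
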